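# SHARP BUDGET THRESHOLDS FOR SUBSPACE PROTECTION OF LOW-RANK ADAPTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continual learners often protect old knowledge by forbidding updates along a few parameter directions. When the parameters are the factors of low-rank adapters, many parameter vectors represent the same model, so learning can route around these constraints. We ask how many protected directions are needed to have any lasting effect, and find two sharp thresholds. Consider adapters of ranks $\rho_j$ and a protected subspace whose nonzero elements have full-rank factors, as holds generically for small budgets. With at most $\sum_j\rho_j(\rho_j-1)/2$ directions, every constrained local minimum of every smooth loss is an unconstrained critical point. On generic least-squares tasks, projected gradient descent with weight decay $\omega$ then ends within $O(\omega)$ of the *unprotected* optimum. One more direction generically allows new local minima. Yet almost every model remains representable until the budget reaches $\sum_j\rho_j^2$. For the architecture of Budgeted Functional Protection, which protects 16 directions, the thresholds are 56 and 128.

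## 1 INTRODUCTION

Orthogonal Gradient Descent keeps updates orthogonal to the gradients of earlier outputs (Farajtabar et al., 2020). In a model that is linear in its parameters, each protected direction fixes one output permanently.

Anonymous (2027) studies what such protection costs. Their Budgeted Functional Protection (BFP) protects 16 directions in the joint factor coordinates of two rank-eight adapters (Hu et al., 2022). Their theory replaces the loss by a strongly convex quadratic and splits the cost into optimization transients and a permanent gap between constrained optima. An adapter, however, depends on its factors only through $BA$, which is unchanged by $(A,B)\mapsto(GA,BG^{-1})$. Two rank-eight adapters have 128 such *gauge* degrees of freedom, eight times BFP's budget. Can 16 directions hold this model back permanently, and if not, how many can?

A dimension count suggests when a desired model has a feasible factorization. It does not say whether training can reach that factorization, and the two questions turn out to have different answers. Write

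$$\kappa=\sum_j\binom{\rho_j}{2},\qquad \gamma=\sum_j\rho_j^2 .$$

We make three contributions.

- **We find the exact number of directions needed to stop descent.** The number depends only on the ranks of the blocked gradient, and it is $\kappa+1$ at full rank. The bound holds for every twice continuously differentiable loss and every protected subspace (Theorem 1).
- **We show that smaller budgets leave the final model essentially unchanged.** Up to budget $\kappa$, the effect of full-rank protection on a generic task vanishes linearly with the weight decay, with no assumption that the factors stay bounded. This fails at $\kappa+1$ (Theorems 2 and 4).
- **We separate obstruction from lost capacity.** Full-rank protection causes no optimum gap below budget $\gamma$, so the obstructions between the two thresholds are purely local (Theorem 5).

## 2 RELATED WORK

**Subspace protection.** Bennani et al. (2020) prove retention guarantees in the kernel regime, where the model is linearized. Outside that regime, Ma et al. (2026) bound forgetting through gradient staleness and construct feasible trajectories that forget. Closest to our setting, Wang et al. (2026) identify the bilinear terms through which a constraint on one adapter factor leaks into the product. These works show that leakage can occur. We determine the budgets at which it is complete.

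**Factorized landscapes.** Critical points of unconstrained factorizations are well understood (Baldi & Hornik, 1989; Li et al., 2019; Trager et al., 2020). Ha et al. (2020) show that their second-order points are stationary for the rank-constrained problem, and Levin et al. (2024) develop a general theory of such implications. Constraints on the factors can create spurious minima (Zhang, 2025). Thresholds quadratic in the rank are known for measurements that are linear in the *product* (Boumal et al., 2016; Waldspurger & Waters, 2020; Jang et al., 2024), and we borrow the use of a generic linear perturbation from that work. Our constraints are linear in the *factors* and break the gauge symmetry. We know of no earlier threshold for them.

**Symmetry and curvature.** Differentiating a symmetry relates the Hessian to the gradient (Kunin et al., 2021). Comparing a Hessian's index with the number of constraints is also classical (Agrachev & Sachkov, 2004). We add a sharp index bound at noncritical points and a version that survives diverging factors.

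## 3 PRELIMINARY STUDY

Does intercepting the whole gradient stop learning? Take the checkpoint $A_0=B_0=I_\rho$ and protect the output $\operatorname{tr}(BA)$, whose gradient is $(I,I)$. The new loss $\frac12\|BA-2I\|^2$ has gradient $-(I,I)$, all of which is intercepted.

For $\rho=1$, the constraint $A+B=2$ forces $BA\le1$, so learning stops. For $\rho=2$, let $\Omega$ be rotation by a right angle. The line

$$A=I+t\Omega,\qquad B=I-t\Omega,\qquad BA=(1+t^2)I$$

is feasible and descends to zero loss at $t=1$, where the protected output has doubled. At rank $\rho$, every nonzero skew-symmetric matrix gives a similar descent direction. These matrices form a space of dimension $\binom\rho2$. Section 4 shows that this count applies to arbitrary losses and checkpoints.

## 4 ANALYSIS

### 4.1 LEARNING SETUP

Adapter $j$ has factors $A_j\in\mathbb R^{\rho_j\times p_j}$ and $B_j\in\mathbb R^{q_j\times\rho_j}$, with width $n_j=\min(p_j,q_j)\ge\rho_j$. We assemble them into block-diagonal matrices $A,B$ and write

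$$\theta=(A,B)\in\mathbb R^d,\qquad \pi(\theta)=BA,\qquad L=f\circ\pi .$$

We call $W=\pi(\theta)$ the *model*. The loss $f$ is $C^2$ on an open domain. It may be nonconvex and may couple the adapters. Let $\mathcal M$ be the manifold of models with block ranks exactly $\rho_j$, which has dimension $d-\gamma$. Norms are Euclidean or Frobenius, except for the spectral norm $\|\cdot\|_2$.

Protecting a subspace $\mathcal U$ of dimension $k\ge1$ at a checkpoint $\theta_0$ confines training to $\mathcal S=\theta_0+\mathcal U^\perp$. A point of $\mathcal S$ is a *second-order point* of an objective if the gradient lies in $\mathcal U$ and the Hessian is positive semidefinite on $\mathcal U^\perp$. Every local minimum on $\mathcal S$ is one. A second-order point of $L$ is *blocked* if $\nabla L\ne0$ there.

A vector $u=(P,Q)\in\mathbb R^d$ has *full rank* if all $P_j$ and $Q_j$ have rank $\rho_j$. A subspace has full rank if all its nonzero elements do. The possible output gradients at a full-rank checkpoint form the space

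$$\mathcal H=\{(B_0^\top M,\;MA_0^\top):M\text{ block diagonal}\}.$$

If $k\le n_j-\rho_j+1$ for all $j$, almost every $k$-tuple in $\mathcal H$ spans a full-rank subspace. Indeed, $\mathcal H$ projects onto each factor space, and the rank-deficient $\rho\times p$ matrices form an algebraic cone of codimension $p-\rho+1$.

### 4.2 THE COST OF BLOCKING A GRADIENT

For $u=(P,Q)$, put $s_j=\max(\operatorname{rank}P_j,\operatorname{rank}Q_j)$ and

$$\kappa(u)=\sum_j\left[s_j\rho_j-\binom{s_j+1}{2}\right].$$

At full rank, $\kappa(u)=\kappa$.

**Theorem 1 (Sharp blocking bound).** *At every point, $\nabla^2L$ has at least $\kappa(\nabla L)$ negative eigenvalues. At every blocked point,*

$$k\ge\kappa(\nabla L)+1. \tag{1}$$

*In particular, a full-rank subspace with $k\le\kappa$ has no blocked point for any loss. For every nonzero rank profile $(s_j)$, equality in (1) is attained by some subspace and some loss $\frac12\|W-Y\|^2$.*

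*Proof sketch.* Along a gauge direction $\xi$, the curvature is $-2\operatorname{tr}(N\xi^2)$ for one matrix $N$. In a basis that makes $N$ Hessenberg, this vanishes for every strictly upper triangular $\xi$. A full-rank gradient keeps these directions out of the Hessian's kernel, so each dimension yields a negative eigenvalue. Blocking the gradient itself costs one more direction (Appendices A.1–A.2).

### 4.3 WHERE PROTECTED TRAINING ENDS

Theorem 1 leaves two ways for protection to matter. It could turn an unconstrained saddle into a minimum, or the factors could diverge while the model stalls. The next theorem excludes both for generic tasks.

Let $L_\omega=L+\frac\omega2\|\theta\|^2$. A *terminal sequence* consists of positive numbers $\omega_n\to0$ and second-order points $\theta_n$ of $L_{\omega_n}$ on $\mathcal S$, such that $\omega_n\|\theta_n\|^2$ is bounded and the models $\pi(\theta_n)$ stay in a compact subset of the domain. If $f$ has compact sublevel sets, these two conditions hold for any descent method started in a fixed compact set.

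**Theorem 2 (Protection vanishes with the weight decay).** *Let $\mathcal U$ have full rank and $k\le\kappa$, and let $\theta_0$ be arbitrary.*

*(a) Along any terminal sequence, every accumulation point of $\pi(\theta_n)$ is the model of an unconstrained critical point of $L$.*

*(b) Suppose $f$ is $C^\infty$ and $n_j\ge k+\rho_j$ for all $j$. For almost every $Z$, every terminal sequence for $f_Z(W)=f(W)-\langle Z,W\rangle$ is bounded, and $\pi(\theta_n)$ lies within $O(\omega_n)$ of the set of local minimizers of $f_Z$ on $\mathcal M$.*

*Proof sketch.* A quantitative form of Theorem 1, applied in a gauge where the factors are bounded, shows that the constraint force is $O(\sqrt\omega)$. A scaling identity then gives (a). For generic $Z$, gauge directions span the constraint normals, even in the limit of diverging factors. This contradicts the scaling identity unless the factors are bounded (Appendices A.3–A.4).

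**Corollary 3 (Convergence to the unprotected optimum).** *Let $\mathcal U$ and the widths be as in Theorem 2(b). Let $f(W)=\frac12\sum_j\|W_jX_j-Y_j\|^2$ with $X_jX_j^\top\succ0$, and fix a bounded open subset $\mathcal B$ of $\mathcal S$. For almost every $Y$, the unprotected optimal model $W^\star$ is unique and there is a constant $C$ with the following property. For every $\omega\in(0,1]$, every sufficiently small step size, and almost every start in $\mathcal B$, projected gradient descent on $L_\omega$ converges to a point $\theta_\omega$ with*

$$\|\pi(\theta_\omega)-W^\star\|\le C\omega .$$

As $\omega\to0$, every continuous measure of old-task performance therefore tends to its value without protection.

### 4.4 ONE MORE DIRECTION

**Theorem 4 (Generic blocking above the threshold).** *Let $\theta_0$ have full rank, $n_j\ge(\kappa+2)\rho_j$ for all $j$, and $\kappa<k\le2\gamma$. For almost every $k$-tuple in $\mathcal H$, there is a nonempty open set of targets $Y$ for which $\frac12\|BA-Y\|^2$ has a blocked point with Hessian positive definite on $\mathcal U^\perp$.*

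These minima persist under small weight decay and attract open sets of starts. Theorem 2 and Corollary 3 therefore fail at $k=\kappa+1$. The proof finds a feasible point at which one constraint blocks the gradient and $\kappa$ others remove the skew-symmetric directions (Appendix A.2).

### 4.5 THE CAPACITY THRESHOLD

**Theorem 5 (Representable models).**

*(a) If $\mathcal U$ has full rank and $k<\gamma$, then $BA\in\pi(\mathcal S)$ for almost every $A$ and every $B$. Hence $\inf_{\mathcal S}L=\inf L$ for every continuous loss.*

*(b) If $k>\gamma$, then for every $\mathcal U$, almost every model in $\mathcal M$ has positive distance from $\pi(\mathcal S)$.*

*(c) If $k=\gamma$, $\theta_0$ has full rank, and $n_j\ge\gamma\rho_j$ for all $j$, then for almost every $k$-tuple in $\mathcal H$, the set $\pi(\mathcal S)$ misses a nonempty open subset of $\mathcal M$.*

*Proof sketch.* Feasibility of $(GA,BG^{-1})$ consists of $k$ equations in $G$. They become linear as $G$ is scaled up, and below $\gamma$ the linear system has an invertible solution (Appendix A.5).

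## 5 CONSEQUENCES FOR BUDGETED PROTECTION

### 5.1 Q1: Where do the reported budgets fall?

The architecture of Anonymous (2027) has two adapters with $\rho_j=8$ and $n_j=512$, so $\kappa=56$ and $\gamma=128$.

Table 1: **Regimes for generic output-gradient protection of two rank-eight adapters.**

| Budget | Blocked points | Optimum gap |
|---|---|---|
| $1\le k\le56$ | None, for any loss | Zero, for any loss |
| $57\le k\le127$ | Occur for an open set of targets | Zero, for any loss |
| $129\le k\le256$ | Occur for an open set of targets | Positive for almost every target in $\mathcal M$ |

BFP uses $k=16$. The growing-protection control in that paper reaches $k=438$–$447$, where Theorem 5(b) applies with no genericity assumption on the subspace.

**Takeaway (Q1).** The two budgets lie on opposite sides of both thresholds.

### 5.2 Q2: Does BFP's subspace have full rank?

BFP's subspace lies in the span of at most 448 probes. Each factor of a probe is the outer product of a vector in $\mathbb R^8$ and a vector of length at least 512. Suppose that in each factor the long vectors are independent, as are any eight short vectors. A combination of exactly $s$ probes then has rank $\min(s,8)$ in every factor.

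Under this assumption, $\mathcal U$ has full rank unless it contains a nonzero combination of at most seven probes. Less is needed to exclude blocked points. Two probes already give $\kappa(u)=26$, so at $k=16$ it suffices that no single probe lies exactly in $\mathcal U$. We have not tested these conditions on trained models.

Low-rank constraints behave differently. The $\rho$ constraints $Ax=0$ keep $BAx=0$ forever (Liang & Li, 2024; Wang et al., 2026). Their nonzero combinations have rank one, and $\rho$ is exactly the budget that (1) requires at rank one.

**Takeaway (Q2).** Mixing probes raises the rank of the protected directions, and with it the budget needed to stop descent.

### 5.3 Q3: What does a release experiment measure?

For full-rank protection with $k<\gamma$, releasing constraints does not change the infimum of the loss. Moreover, at a full-rank checkpoint with $k<\kappa$, Lemma 6 gives a nonzero free direction with zero curvature. The true Hessian thus cannot satisfy the positive-curvature hypothesis of the quadratic analysis in Anonymous (2027).

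Our results concern endpoints. They give no escape time and do not analyze AdamW, so they are consistent with the retention reported after finitely many updates.

**Takeaway (Q3).** At small full-rank budgets, a gain from release reflects optimization rather than recovered capacity.

## 6 CONCLUSION

Full-rank subspace protection of low-rank adapters needs $\kappa+1$ directions to block a gradient and $\gamma$ directions to remove an open set of models. Up to budget $\kappa$, converged training on a generic least-squares task forgets as much as unprotected training, up to the order of the weight decay. How long such protection delays this outcome remains to be determined.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It reports no experiments.

## A PROOFS

### A.1 GAUGE GEOMETRY AND THE BLOCKING BOUND

Let $\mathfrak g$ be the $\gamma$-dimensional space of block-diagonal matrices with blocks of size $\rho_j\times\rho_j$. For $\xi\in\mathfrak g$ and invertible $G\in\mathfrak g$, define

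$$T_\xi(A,B)=(\xi A,-B\xi),\qquad R_G(A,B)=(GA,BG^{-1}).$$

Their adjoints are $T_{\xi^\top}$ and $R_{G^\top}$. On full-rank parameters, $\pi$ is a submersion onto $\mathcal M$, its fibers are the orbits $\{R_G\theta\}$, and $\ker D\pi(\theta)=T_{\mathfrak g}\theta$. Let $U$ be a matrix whose columns are an orthonormal basis of $\mathcal U$, and write $H[v]=\langle v,Hv\rangle$.

Put $M=\nabla f(BA)$. The gradient and Hessian of $L$ are

$$g=(P,Q)=(B^\top M,MA^\top),\qquad H[(\dot A,\dot B)]=\nabla^2f[B\dot A+\dot BA]+2\langle M,\dot B\dot A\rangle .$$

Let $N=AP^\top=Q^\top B$. Substituting $T_\xi\theta$ into the gradient and the polarized Hessian gives

$$\langle g,T_\xi\theta\rangle=0,\qquad HT_\xi\theta=-T_\xi^\top g,\qquad H[T_\xi\theta]=-2\operatorname{tr}(N\xi^2). \tag{2}$$

**Lemma 6 (Flat gauge directions).** *For every real $t\times t$ matrix $N$ and every $z\ne0$, there is a space of matrices of dimension $\binom t2$ whose elements are nilpotent and satisfy $\xi z=0$ and $\operatorname{tr}(N\xi^2)=0$.*

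*Proof.* Set $e_1=z$. Take $e_{i+1}=Ne_i$ if this vector is independent of $e_1,\dots,e_i$, and any independent vector otherwise. In this basis, $N_{ba}=0$ for $b\ge a+2$. For strictly upper triangular $\xi$, we have $(\xi^2)_{ab}=0$ unless $b\ge a+2$. Every term of $\sum_{a,b}N_{ba}(\xi^2)_{ab}$ therefore vanishes. □

**Lemma 7 (Flat subspaces consume constraints).** *Let $H$ be symmetric and positive semidefinite on $\mathcal U^\perp$, and let $H[v]=0$ on a subspace $\mathcal I$. Then*

$$\dim\big(H\mathcal I+(\mathcal U\cap\mathcal I^\perp)\big)\le\dim\mathcal U .$$

*Consequently, a symmetric $H$ whose form vanishes on $\mathcal I$ has at least $\dim H\mathcal I$ negative eigenvalues.*

*Proof.* Put $\mathcal I_0=\mathcal I\cap\mathcal U^\perp$ and $\mathcal U_0=\mathcal U\cap\mathcal I^\perp$. The inner product between $\mathcal I$ and $\mathcal U$ has rank

$$m=\dim\mathcal I-\dim\mathcal I_0=\dim\mathcal U-\dim\mathcal U_0 .$$

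A vector $v\in\mathcal I_0$ is null for a semidefinite form on $\mathcal U^\perp$, so $Hv\in\mathcal U$. Polarization gives $Hv\perp\mathcal I$. Thus $H\mathcal I_0\subseteq\mathcal U_0$, and $\dim(H\mathcal I+\mathcal U_0)\le m+\dim\mathcal U_0=\dim\mathcal U$. For the last claim, take $\mathcal U$ to be the span of the eigenvectors with negative eigenvalues. □

*Proof of the bounds in Theorem 1.* First consider one block, with $s=\max(\operatorname{rank}P,\operatorname{rank}Q)\ge1$. We construct a space $E$ of $\rho\times\rho$ matrices such that

$$\operatorname{tr}(N\xi^2)=0\ \text{ on }E,\qquad \dim T_E^\top g\ge s\rho-\binom{s+1}2,\qquad g\notin T_E^\top g, \tag{3}$$

where $T_E^\top g=\{T_\xi^\top g:\xi\in E\}$. Transposing the factorization exchanges $P$ and $Q$, so assume $t=\operatorname{rank}Q\le\operatorname{rank}P=s$. The kernel of $\xi\mapsto T_\xi^\top g$ is defined by $P^\top\xi=0$ and $\xi Q^\top=0$. It has dimension $(\rho-s)(\rho-t)$.

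If $t=0$, then $N=0$ and the image of this map has dimension $s\rho$. Let $E$ be the preimage of a hyperplane of the image that misses $g$. Then (3) holds.

If $t\ge1$, let $V=\operatorname{im}Q^\top$, which contains $\operatorname{im}N$. Let $E$ consist of all $\xi$ that preserve $V$ and whose restriction to $V$ lies in a space given by Lemma 6 for $N|_V$. Then $\operatorname{tr}(N\xi^2)=\operatorname{tr}(N|_V(\xi|_V)^2)=0$, and

$$\dim T_E^\top g\ge\binom t2+\rho(\rho-t)-(\rho-s)(\rho-t)=s\rho-\binom{s+1}2+\binom{s-t+1}2 .$$

The equality $T_\xi^\top g=g$ would force $\xi|_V=-I$, which is not nilpotent. This proves (3).

Now let $E$ be the product of these spaces over all blocks, using $\{0\}$ where $s_j=0$, and put $\mathcal I=T_E\theta$. By (2), the form $H$ vanishes on $\mathcal I$ and $\dim H\mathcal I\ge\kappa(g)$. Lemma 7 gives the eigenvalue bound. At a blocked point, $g\in\mathcal U\cap\mathcal I^\perp$ and $g\notin H\mathcal I$, so Lemma 7 also gives (1). □

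### A.2 CONSTRUCTING BLOCKED POINTS

Let $\theta$ have full rank and let $u=(P,Q)$ be orthogonal to $T_{\mathfrak g}\theta$. Then $u=D\pi(\theta)^\top M$ for some $M$. For the target $Y=BA-\epsilon M$, the loss $\frac12\|\pi(\cdot)-Y\|^2$ has gradient $\epsilon u$ at $\theta$. Its Hessian is

$$H=D\pi^\top D\pi+\epsilon H_1,\qquad H_1[T_\xi\theta]=-2\operatorname{tr}(AP^\top\xi^2), \tag{4}$$

with $H_1$ independent of $\epsilon$.

If $H_1$ is positive definite on $V\cap T_{\mathfrak g}\theta$ for a subspace $V$, then $H$ is positive definite on $V$ for small $\epsilon>0$. Otherwise, unit vectors with $H[v]\le0$ would accumulate, as $\epsilon\to0$, at some $v\in V\cap\ker D\pi$ with $H_1[v]\le0$.

*Proof of equality in Theorem 1.* Take $A_j=[I\ \ 0]$, $B_j=[I\ \ 0]^\top$, $\Pi_j=\operatorname{diag}(I_{s_j},0)$, and $u=-(\Pi A,B\Pi)$. This vector is orthogonal to $T_{\mathfrak g}\theta$ and has the prescribed ranks. Split each block according to $\Pi_j$. Let $\theta_0=\theta$, and let $\mathcal U$ be spanned by $u$ and the vectors $T_\Omega\theta$ with $\Omega$ skew-symmetric and $\Omega_{22}=0$. Its dimension is $\kappa(u)+1$.

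Since $\langle T_\Omega\theta,T_\xi\theta\rangle=2\langle\Omega,\xi\rangle$, a gauge direction in $\mathcal U^\perp$ has $\xi_{11}$ symmetric and $\xi_{21}=\xi_{12}^\top$. Hence $H_1[T_\xi\theta]=2\|\xi_{11}\|^2+2\|\xi_{12}\|^2$. This vanishes only when $\xi$ is supported on $\xi_{22}$, and those directions lie in $\ker H$ by (2). Taking $V$ to be their complement in $\mathcal U^\perp$ shows that $\theta$ is blocked for small $\epsilon$. □

*Proof of Theorem 4.* Write the tuple as $u_i=(P_i,Q_i)$, and put $m=\kappa+1$ and $c_i=\langle u_i,\theta_0\rangle$. For almost every $u_1,\dots,u_m$, the following hold:

- $c_1\ne0$ and $A_0P_1^\top$ is invertible;
- in each block, the rows of $P_1,\dots,P_m$ are independent, as are the columns of $Q_1,\dots,Q_m$.

Change the sign of $u_1$ if necessary so that $c_1<0$. By independence, the linear map

$$\Lambda:\theta\mapsto(AP_i^\top,Q_i^\top B)_{i\le m}\in\mathfrak g^{2m}$$

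is onto. Let $\Omega_1=0$, and let $\Omega_2,\dots,\Omega_m$ be a basis of the skew-symmetric elements of $\mathfrak g$. Prescribe

$$AP_i^\top=\nu_iI+\Omega_i,\qquad Q_i^\top B=\nu_iI-\Omega_i,\qquad \nu_i=\frac{c_i}{2\sum_j\rho_j}. \tag{5}$$

Taking traces gives $\langle u_i,\theta\rangle=c_i$ for $i\le m$.

The width assumption gives $\dim\ker\Lambda\ge2\gamma$. This kernel meets $\mathcal H^\perp=T_{\mathfrak g}\theta_0$ only at zero, because $A_0P_1^\top$ is invertible. So $\mathcal H$ induces every linear functional on $\ker\Lambda$, and almost every choice of $u_{m+1},\dots,u_k$ is independent there. We can therefore satisfy the remaining constraints and obtain $\theta\in\mathcal S$ obeying (5).

This point has full rank because $\nu_1\ne0$. For $i\le m$, we have $\langle u_i,T_\xi\theta\rangle=2\operatorname{tr}(\xi\Omega_i)$. Thus $u_1\perp T_{\mathfrak g}\theta$, and $T_\xi\theta\in\mathcal U^\perp$ forces $\xi$ to be symmetric. Apply (4) with $u=u_1$. For nonzero symmetric $\xi$,

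$$H_1[T_\xi\theta]=-2\nu_1\|\xi\|^2>0,$$

so $H$ is positive definite on $\mathcal U^\perp$ for small $\epsilon$. By the implicit function theorem, this minimum persists, with $\nabla L\neq0$, under small changes of $Y$ and small weight decay. □

### A.3 GENERIC LINEAR PERTURBATIONS

We use the following form of parametric transversality. Let $\Phi$ be a smooth submersion from a manifold to $\mathbb R^k$, and let $\psi$ be a smooth map from that manifold to a Euclidean space. For almost every $Z$, the differential $D\Phi$ maps $\ker D\psi$ onto $\mathbb R^k$ at every point with $\Phi=0$ and $\psi=Z$. Indeed, Sard's theorem makes almost every $Z$ a regular value of $\psi$ on $\Phi^{-1}(0)$, and $(D\Phi,D\psi)$ is then onto.

**Lemma 8 (Generic critical points).** *Let $f$ be $C^\infty$ and let $\mathcal U$ have full rank. For almost every $Z$, each critical point $\theta$ of $f_Z\circ\pi$ has the following properties, where $W=\pi(\theta)$, $M=\nabla f_Z(W)$, and $H$ is the Hessian.*

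*(i) $\operatorname{rank}W_j+\operatorname{rank}M_j=n_j$ for all $j$.*

*If $\theta$ has full rank, then also:*

*(ii) $\ker H=T_{\mathfrak g}\theta$.*

*(iii) If $\theta\in\mathcal S$, then $U^\top T_{\mathfrak g}\theta=\mathbb R^k$.*

*(iv) Let $\Psi(A,B)=(F_1A,BF_2)$, where $F_1,F_2\in\mathfrak g$ are positive semidefinite, not both zero, and $F_1F_2=0$. If $U^\top\Psi\theta=0$, then the map $(\xi,\xi')\mapsto U^\top(T_\xi\Psi\theta+\Psi T_{\xi'}\theta)$ is onto $\mathbb R^k$.*

*Proof.* (i) Criticality gives $W^\top M=0$ and $MW^\top=0$. In a $q\times p$ block, such pairs with ranks $(a,b)$ satisfy $a+b\le\min(p,q)$ and form a manifold of dimension

$$a(p+q-a)+b(p+q-2a-b)=pq-(p-a-b)(q-a-b).$$

If $a+b<\min(p,q)$ in some block, the product of these manifolds has lower dimension than the space of $Z$. Its image under $(W,M)\mapsto\nabla f(W)-M=Z$ is null.

(ii) Let $\mathcal C$ be the set of pairs $(\theta,Z)$ with $\theta$ full-rank and critical. It is a smooth affine bundle over the full-rank parameters, with fiber $\nabla f(W)+\ker D\pi^\top$. Its dimension is $\gamma+\sum_jp_jq_j$. Its tangent vectors satisfy $Hv=D\pi^\top\dot Z$.

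By (2), $\operatorname{im}H\subseteq(T_{\mathfrak g}\theta)^\perp=\operatorname{im}D\pi^\top$. This linear system therefore has rank $d-\gamma$ and describes the tangent space exactly. For the projection $\psi(\theta,Z)=Z$, it follows that $\ker D\psi=\ker H\times\{0\}$. At a regular value of $\psi$ this kernel has dimension $\gamma$. Since $\ker H$ contains $T_{\mathfrak g}\theta$, the two are equal.

(iii) Apply transversality to $\Phi=U^\top(\theta-\theta_0)$ on $\mathcal C$ and use (ii).

(iv) Diagonalize $F_1$ and $F_2$ by one orthogonal $O\in\mathfrak g$. Their diagonals have disjoint supports, with indicator matrices $D_1,D_2$. Absorbing the nonzero diagonal entries into an invertible $K\in\mathfrak g$ gives

$$\Psi=R_K\Psi_DR_{O^\top},\qquad \Psi_D(A,B)=(D_1A,BD_2).$$

The point $R_{O^\top}\theta$ is again full-rank and critical, and $R_{O^\top}$ maps gauge directions to gauge directions. It therefore suffices to treat $O=I$.

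For each of the finitely many pairs $(D_1,D_2)\ne0$, define $\Phi(K,\theta,Z)=U^\top R_K\Psi_D\theta$ for invertible $K$ and $(\theta,Z)\in\mathcal C$. This is a submersion. Otherwise some nonzero $(P,Q)\in\mathcal U$ would annihilate all variations of $\theta$, giving $D_1K^\top P=0$ and $QK^{-\top}D_2=0$. Full rank would then force $D_1=D_2=0$. Transversality and (ii) show that variations of $K$ and gauge variations of $\theta$ together map onto $\mathbb R^k$, which is the claim. □

### A.4 PROOFS OF THE ENDPOINT RESULTS

*Proof of Theorem 2.* We suppress the sequence index and pass to subsequences freely. Constants $c,C>0$ do not depend on the index. Put $\tau=\max(1,\|\theta\|)$ and $u=g+\omega\theta\in\mathcal U$. By assumption, $\omega\tau^2\le C$.

**Step 1: a bounded gauge.** Define

$$G=(AA^\top+\tau^{-2}I)^{1/2},\qquad \bar\theta=(\bar A,\bar B)=R_G^{-1}\theta,\qquad \chi=\max(\|G\|_2,\|G^{-1}\|_2).$$

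Then $\|\bar A\|_2\le1$ and $\bar B\bar B^\top=WW^\top+\tau^{-2}BB^\top$, so $\bar\theta$ is bounded. Also $\chi\le\sqrt2\,\tau$ and $\|\theta\|\le C\chi$. The operator $R_G$ is symmetric, so the gradient and Hessian of $L$ at $\bar\theta$ are $\bar g=R_Gg$ and $\bar H=R_GHR_G$. Both are bounded. Fix a constant $\alpha>0$ with $\alpha(\|\bar H\|_2+4\omega\tau^2)\le1$.

**Step 2: $\|u\|\le C\sqrt\omega$.** Suppose instead that $\|u\|^2/\omega\to\infty$. Then $\omega\tau=o(\|u\|)$. By full rank and compactness of the unit sphere of $\mathcal U$, both factors of $u$ have all singular values at least $c\|u\|$. Eventually the same holds for $g=(P,Q)=u-\omega\theta$, and $\|g\|\le2\|u\|$.

Choose a unit eigenvector $z$ of $G$, lying in one block, whose eigenvalue is $\chi$ or $1/\chi$. Applying Lemma 6 in each block and using (2) gives a space $E\subseteq\mathfrak g$ of dimension $\kappa$ on which $\xi z=0$ and $\bar H[T_\xi\bar\theta]=0$. Write $|\xi|_G=\|G\xi\|+\|\xi G^{-1}\|$. For $\xi\in E$ and real $t$,

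$$T_\xi^\top\bar g-t\bar g=\big((\xi-tI)^\top GP,\;-QG^{-1}(\xi+tI)^\top\big).$$

Its norm is at least $c\|u\|\Delta$, where $\Delta=\|G(\xi-tI)\|+\|(\xi+tI)G^{-1}\|$. Testing both matrices on $z$ gives $\Delta\ge|t|\chi$. Hence $|\xi|_G\le\Delta+C|t|\chi\le C\Delta$.

Let $w$ be the component of $T_\xi^\top\bar g$ orthogonal to $\bar g$. We have shown that

$$c\|u\|\,|\xi|_G\le\|w\|\le\|T_\xi^\top\bar g\|\le2\|u\|\,|\xi|_G. \tag{6}$$

Since $R_GT_\xi\bar\theta=(G\xi\bar A,-\bar B\xi G^{-1})$, it follows that

$$\|R_GT_\xi\bar\theta\|\le C|\xi|_G\le C\|w\|/\|u\|. \tag{7}$$

The vector $v=T_\xi\bar\theta+\alpha w$ is orthogonal to $\bar g$. Let $v+e$ be its orthogonal projection onto $(R_Gu)^\perp$. We have $\langle v,R_Gu\rangle=\omega\langle R_Gv,\theta\rangle$ and $\|R_Gu\|\ge c\|u\|\chi$. Therefore, uniformly over $\xi\in E$,

$$\|e\|\le\frac{C\omega\|R_Gv\|}{\|u\|}\le C\left(\frac{\omega}{\|u\|^2}+\frac{\omega\tau}{\|u\|}\right)\|w\|=o(\|w\|).$$

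The vector $x=R_G(v+e)$ depends linearly on $\xi$ and is orthogonal to $u$. Requiring $x\in\mathcal U^\perp$ imposes only $k-1<\kappa$ further conditions, so some $\xi\ne0$ satisfies them. By (6), $w\ne0$. With $y=\alpha w+e$, equations (2), (6) and (7) give

$$\begin{aligned}(H+\omega I)[x]&\le-2\langle T_\xi^\top\bar g,y\rangle+(\|\bar H\|_2+4\omega\tau^2)\|y\|^2+2\omega\|R_GT_\xi\bar\theta\|^2\\&\le(-\alpha+o(1))\|w\|^2<0 .\end{aligned}$$

This contradicts the second-order condition.

**Step 3: a scaling identity.** Suppose $\tau\to\infty$ and $\theta/\tau\to\hat\theta=(\hat A,\hat B)$. Since $BA$ is bounded, $\hat B\hat A=0$. Let $\zeta=2\Pi-I$, where $\Pi$ projects orthogonally onto $\operatorname{im}\hat A$. Then $T_\zeta\hat\theta=\hat\theta$, so $T_\zeta\theta=\theta+o(\tau)$. Using $g\perp T_\zeta\theta$ and $\langle u,\theta\rangle=\langle u,\theta_0\rangle$, we obtain

$$(1+o(1))\,\omega\tau^2=\langle u,T_\zeta\theta\rangle=\langle u,\theta_0\rangle+o(\|u\|\tau)=o(\|u\|\tau). \tag{8}$$

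Step 2 bounds $\|u\|\tau$, so $\omega\tau^2\to0$. This limit is trivial when $\tau$ is bounded, so it holds along the whole sequence. Thus

$$\|\bar g\|\le\sqrt2\,\tau(\|u\|+\omega\tau)\le C\big(\sqrt{\omega\tau^2}+\omega\tau^2\big)\to0 .$$

Every accumulation point $\bar\theta_*$ of the bounded sequence $\bar\theta$ is therefore critical. Since $\pi(\bar\theta)=\pi(\theta)$, this proves (a).

For (b), fix $Z$ as in Lemma 8 and apply Steps 1–3 to $f_Z$.

**Step 4: the limit has full rank.** The matrices $R_G(H+\omega I)R_G=\bar H+\omega R_G^2$ have at most $k$ negative eigenvalues. They converge to the Hessian $\bar H_*$ at $\bar\theta_*$, which thus also has at most $k$.

Suppose $z^\top\bar A_{*,j}=0$ for some $z\ne0$. Consider the space $\mathcal I=\{(0,yz^\top):y\in\mathbb R^{q_j}\}$ of variations in block $j$. The form $\bar H_*$ vanishes on $\mathcal I$, and $\bar H_*(0,yz^\top)=(zy^\top M_j,0)$. Lemma 8(i) gives

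$$\dim\bar H_*\mathcal I=\operatorname{rank}M_j\ge n_j-\rho_j+1>k,$$

contradicting Lemma 7. The argument for $\bar B_{*,j}$ is symmetric.

**Step 5: the factors are bounded.** Suppose $\tau\to\infty$. Along a subsequence, $G/\tau\to F_1$ and $G^{-1}/\tau\to F_2$. These limits are positive semidefinite and satisfy $F_1F_2=0$. Then $R_G/\tau\to\Psi$ and $\theta/\tau\to\Psi\bar\theta_*$. This last limit is a unit vector orthogonal to $\mathcal U$, so Lemma 8(iv) applies to $\bar\theta_*$.

Consider the gauge directions

$$x=T_\xi\theta+R_GT_{\xi'}\bar\theta=T_{\xi+G\xi'G^{-1}}\theta .$$

The linear maps $(\xi,\xi')\mapsto U^\top x/\tau$ converge to the surjection in Lemma 8(iv). By (8), $u\neq0$. We can therefore choose bounded $\xi,\xi'$ with $U^\top x/\tau=U^\top u/\|u\|$, and then $\|x\|\le C\tau$. Since $g\perp x$,

$$\|u\|\tau=\langle u,x\rangle=\omega\langle\theta,x\rangle\le C\omega\tau^2 .$$

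This contradicts (8).

**Step 6: the limit is a minimum.** Let $\theta\to\theta_*\in\mathcal S$ along a subsequence. Since $G$ and $G^{-1}$ are now bounded, $\theta_*$ is critical and has full rank. Its Hessian $H_*$ is positive semidefinite on $\mathcal U^\perp$. Lemma 8(ii)–(iii) gives $\mathbb R^d=\mathcal U^\perp+\ker H_*$, so $H_*\succeq0$, with kernel $\ker D\pi(\theta_*)$. Thus $W_*=\pi(\theta_*)$ is a local minimizer of $f_Z$ on $\mathcal M$ with positive definite Hessian.

When $u\ne0$, Lemma 8(iii) provides bounded $\xi$ with $U^\top T_\xi\theta=U^\top u/\|u\|$. Hence $\|u\|=\omega\langle\theta,T_\xi\theta\rangle\le C\omega$, and so $\|g\|\le C\omega$. Since $\pi$ is a submersion and the minimizer is nondegenerate,

$$\|\pi(\theta)-W_*\|\le C\|g\|\le C\omega .$$

Every subsequence has a further subsequence with such a bound. The ratio of the distance in (b) to $\omega$ is therefore bounded. □

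*Proof of Corollary 3.* Up to a constant, $f$ depends on $Y$ through the linear term with $Z_j=Y_jX_j^\top$. The map $Y\mapsto Z$ is onto, so Theorem 2(b) holds for almost every $Y$. After whitening, each block measures the Frobenius distance to a matrix that, for almost every $Y$, has distinct nonzero singular values. For such a matrix, the truncated singular value decomposition is the only local minimizer among matrices of rank $\rho_j$ (Baldi & Hornik, 1989; Trager et al., 2020). So $W^\star$ is unique and is the only local minimizer on $\mathcal M$.

We use two published facts about gradient descent with step size below $1/\beta$ on a $C^2$ function whose gradient is $\beta$-Lipschitz.

- A bounded trajectory converges to a critical point if the function is analytic near its closure (Absil et al., 2005).
- The starts that converge to a critical point with a negative Hessian eigenvalue form a null set (Lee et al., 2019).

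For fixed $\omega$, the restriction of $L_\omega$ to $\mathcal S$ is a coercive polynomial. Choose a compact sublevel set containing $\mathcal B$, and multiply $L_\omega$ by a smooth cutoff equal to one on a neighborhood of that set. For small steps, the descent lemma keeps the iterates in the sublevel set, so the cutoff does not affect them. Almost every start thus converges to a second-order point $\theta_\omega$.

Descent gives $L_\omega(\theta_\omega)\le\sup_{\mathcal B}L_1$, which bounds both $\pi(\theta_\omega)$ and $\omega\|\theta_\omega\|^2$. If $\|\pi(\theta_\omega)-W^\star\|/\omega$ were unbounded over these limits, it would diverge along a terminal sequence, contradicting Theorem 2(b). □

### A.5 PROOF OF THE CAPACITY THRESHOLD

*Proof of Theorem 5.* Let $u_i=(P_i,Q_i)$ be a basis of $\mathcal U$, and put $c=(\langle u_i,\theta_0\rangle)_i$. Define linear maps from $\mathfrak g$ to $\mathbb R^k$ by

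$$a_A(G)=(\langle P_i,GA\rangle)_i,\qquad b_B(G)=(\langle Q_i,BG\rangle)_i .$$

Then $R_G\theta\in\mathcal S$ exactly when $a_A(G)+b_B(G^{-1})=c$.

(a) For $G\ne0$, the map $A\mapsto a_A(G)$ is onto, because $G^\top P\ne0$ for every nonzero $(P,Q)\in\mathcal U$. Partition $\mathfrak g\setminus\{0\}$ into finitely many manifolds according to the ranks of the blocks. By parametric transversality, for almost every $A$, zero is a regular value of $a_A$ on each of them.

The nonzero singular elements of $\ker a_A$ then lie in finitely many manifolds of dimension at most $\gamma-1-k$. Since $\dim\ker a_A\ge\gamma-k\ge1$, the kernel contains an invertible $G_0$. Regularity at $G_0$ says that $a_A$ is onto. For small $\epsilon\ne0$, the implicit function theorem gives $G$ near $G_0$ with

$$a_A(G)+\epsilon^2b_B(G^{-1})=\epsilon c .$$

Thus $R_{G/\epsilon}\theta\in\mathcal S$, and this point represents $BA$. Density of these models gives the equality of infima.

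(b) Semialgebraic dimension does not increase under polynomial maps or closure (Bochnak et al., 1998, Section 2.8). The closure of $\pi(\mathcal S)$ therefore has dimension at most $d-k<\dim\mathcal M$.

(c) For almost every tuple, the map $\Lambda$ of Appendix A.2 with $m=\gamma$ is onto. Let $E_1,\dots,E_\gamma$ be an orthonormal basis of $\mathfrak g$, and choose $\theta$ with $AP_i^\top=E_i^\top$ and $Q_i^\top B=E_i$. This point has full rank because the $E_i$ span the identity. For every invertible $G$,

$$\|a_A(G)+b_B(G^{-1})\|=\|G+G^{-\top}\|\ge\big(\|G\|^2+\|G^{-1}\|^2\big)^{1/2}\ge1 .$$

Replacing $\theta$ by $\theta'$ changes the left side by at most $C\|\theta'-\theta\|(\|G\|^2+\|G^{-1}\|^2)^{1/2}$. It thus stays at least $1/2$, uniformly in $G$, on a neighborhood of $\theta$ consisting of full-rank points. For fixed $t>2\|c\|$ and $\theta'$ in this neighborhood, the orbit of $t\theta'$ misses $\mathcal S$. These orbits are entire fibers of $\pi$, and their models form an open subset of $\mathcal M$. □
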